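\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\JM}{J_{Max}}
\newcommand{\JA}{J_{Ave}}
\newcommand{\JT}{J_{TH}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}

\title{On the Jamming Threshold of Rate-Adaptive Packetized Links:\\
A Proof from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the zero-sum game between a rate-adaptive transmitter and a
jammer with limited peak and average power. Firouzbakht, Noubir and Salehi
showed that once the average power reaches an explicit threshold $\JT$,
smaller than the peak power $\JM$, the link performs as if every packet were
jammed at $\JM$. We derive this theorem in a few lines from one identity:
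the jammer's mean power, plus a fixed weighted sum of the throughputs of the
rates, always equals $\JM$. The identity gives the threshold, an equilibrium
above it, and a proof that it cannot be lowered. It needs no fixed-point or
minimax theorem and no solution of the game below the threshold. The proof
applies to any finite set of power levels with positive, strictly decreasing
rates, one rate for each level. The same identity recovers the known
solution for a weak jammer. Its integral form gives the threshold for a
continuum of levels when the rate function is also continuous.
\end{abstract}

\noindent\textbf{Keywords:} Jamming threshold, rate adaptation, constrained
zero-sum games, equal-revenue distribution.

\section{Introduction}\label{Sec:Intro}

A wireless transmitter must choose the rate of a packet before it knows how
much interference the packet will meet. A jammer can exploit this
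uncertainty. By varying its power from packet to packet, it makes every high
rate a gamble while paying for high power only part of the time.

Firouzbakht, Noubir and Salehi~\cite{FNS12} made this effect precise. Their
main result \cite[Theorems 1 and 2]{FNS12} is that a jammer with peak power
$\JM$ confines the transmitter to the lowest rate as soon as its average
power reaches an explicit threshold $\JT<\JM$. The model was later extended
to arbitrary power levels and decreasing payoffs~\cite{FNS13} and to games
that are not zero-sum~\cite{FNS15}. The threshold effect has also motivated
defenses that combine rate adaptation with frequency hopping~\cite{HAK16}.

That \emph{some} average power below $\JM$ suffices already has a short
proof, which uses an on--off jammer \cite[Theorem 1]{FNS13}. The exact
threshold has taken more work. In~\cite{FNS12} it is the endpoint of an
analysis of weak jammers, carried out in Section~5.2 and Appendix~B. The
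simplest derivation we know is in \cite[Section V]{FNS13}. It also starts
with weak jammers, and matches upper and lower bounds on the value at a
sequence of special power budgets.

In this note we reach the exact threshold directly, in the general setting
of~\cite{FNS13}. The note contains the following.
\begin{itemize}
\item A self-contained proof of the threshold theorem, including the formula
for $\JT$ and its sharpness, whether the average power is bounded or
prescribed exactly. The whole proof consists of Lemma~\ref{Lem:Balance} and
the proof of Theorem~\ref{The:Threshold}.
\item Short proofs of the companion results of~\cite{FNS12} on semi-uniform
jamming of the Gaussian channel, on weak jammers, and on the continuous
threshold. The main proof uses none of them.
\end{itemize}

Our contribution is the shorter argument; its ingredients are known. The
transmitter weights that we use, and the fact that they make the payoff
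affine in the jammer's mean power, appear in \cite[Appendix B]{FNS12} and
\cite[Section V-A]{FNS13}. So do jamming strategies that equalize the
throughputs. Our identity is the textbook tail-sum formula for an
expectation. There is also a close parallel in robust
pricing~\cite{KM15,CFK18}, where a rate corresponds to a price and the
capacity of the jammed channel to a buyer's valuation. Our jammer then plays
an \emph{equal-revenue} distribution. We borrow from that literature the
idea of describing the adversary by its distribution function; see in
particular the geometric approach of Chen, Hu and Wang~\cite{CHW21}.

Sections~\ref{Sec:System} and~\ref{Sec:Game} describe the link and the game.
Section~\ref{Sec:Char} proves the threshold theorem and compares the proof
with the earlier ones. Sections~\ref{Sec:Analysis} and~\ref{Sec:Cont} treat
the companion results, and Section~\ref{Sec:Concl} concludes.

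\begin{table}[t]
\centering
\caption{Notation}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline\hline
$J_0,\dots,J_n$ & Power levels ($n$ is called $N_T$ in~\cite{FNS12})\\
$R_i$ & Rate that survives jamming power up to $J_i$\\
$\JM,\ \JA,\ \JT$ & Peak power, average power budget, threshold\\
$\bx,\ \by$ & Mixed strategies of the transmitter and the jammer\\
$J$ & Random jamming power, with distribution $\by$\\
$t_i$ & Throughput of rate $R_i$ against $\by$\\
$w_i,\ W$ & The weights $(J_{i+1}-J_i)/R_i$ and their sum\\
\hline
\end{tabular}
\end{table}

\section{System Model}\label{Sec:System}

Fix $n\ge1$. For each packet, the jammer picks a power and the transmitter
independently picks a rate, from the lists
\[
 0=J_0<J_1<\dots<J_n=\JM
 \qquad\text{and}\qquad
 R_0>R_1>\dots>R_n>0 .
\]
A packet of rate $R_i$ is delivered if the jamming power is at most $J_i$,
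and is lost otherwise. In particular, the lowest rate $R_n$ is always
delivered.

The theorems of~\cite{FNS12} concern the special case
\begin{equation}\label{Eq:AWGN}
 J_i=\frac in\JM,\qquad R_i=R(J_i),\qquad
 R(u)=\frac12\log\Big(1+\frac{P_T}{N+u}\Big),
\end{equation}
which models an additive white Gaussian noise channel with signal power
$P_T>0$ and noise power $N>0$. We use natural logarithms; another base only
rescales the payoffs. Only Proposition~\ref{Prop:Semi} needs
assumption~\eqref{Eq:AWGN}.

\section{Game Model}\label{Sec:Game}

\subsection{The Strategy Sets}

The transmitter may use any probability vector $\bx=(x_0,\dots,x_n)$ on the
rates. The jammer uses a probability vector $\by$ on the power levels, and
$J$ denotes the resulting random power. Given a budget $\JA\in[0,\JM]$, the
jammer's feasible set is one of
\[
 \mathbb{Y}_{\rm LE}=\{\by:\E J\le\JA\},\qquad
 \mathbb{Y}_{\rm E}=\{\by:\E J=\JA\}.
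\]
Our three theorems hold for either choice.

\subsection{The Payoff Function}

Against $\by$, rate $R_i$ has \emph{throughput}
\[
 t_i=R_i\Pr[J\le J_i].
\]
The transmitter maximizes, and the jammer minimizes, the payoff
$C(\bx,\by)=\sum_i x_it_i$. Suppose that $\bx^*$ earns at least $V$ against
every feasible $\by$, and that no $\bx$ earns more than $V$ against a
feasible $\by^*$. Then $(\bx^*,\by^*)$ is a Nash equilibrium, the two
strategies are called \emph{optimal}, and $V$ is the \emph{value} of the
game.

\section{Game Characterization}\label{Sec:Char}

We first relate the jammer's mean power to the throughputs, and then read
the threshold off this relation.

\subsection{The Power--Throughput Identity}

Define
\[
 w_i=\frac{J_{i+1}-J_i}{R_i}\quad(0\le i<n),\qquad W=\sum_{i<n}w_i .
\]

\begin{lem}\label{Lem:Balance}
Every distribution $\by$ on the power levels satisfies
\begin{equation}\label{Eq:Balance}
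 \E J+\sum_{i<n}w_it_i=\JM .
\end{equation}
\end{lem}

\begin{proof}
The gaps between consecutive levels from $J$ upward add up to $\JM-J$. That
is, $\JM-J=\sum_{i<n}(J_{i+1}-J_i)\,\mathbf 1[J\le J_i]$. Take expectations.
\end{proof}

\subsection{The Jamming Power Threshold}

\begin{theorem}\label{The:Threshold}
In the game of Sections~\ref{Sec:System} and~\ref{Sec:Game}, let
\[
 \JT=\JM-R_nW .
\]
Then $0<\JT<\JM$, and the following hold.
\begin{enumerate}
\item If $\JA\ge\JT$, the game has value $R_n$ and has an equilibrium in
which the transmitter always uses the lowest rate. If $\JA>\JT$, the
transmitter has no other optimal strategy.
\item If $\JA<\JT$, the transmitter can guarantee strictly more than $R_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Summing $0<R_nw_i<J_{i+1}-J_i$ over $i<n$ gives $0<\JT<\JM$. Put
\[
 v=\frac{\JM-\JA}{W}=R_n+\frac{\JT-\JA}{W}.
\]

1. Here $0\le v\le R_n$, so $0\le v/R_0\le\dots\le v/R_{n-1}\le1$. Hence
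there is a distribution $\by^*$ on the power levels with
\begin{equation}\label{Eq:Jammer}
 \Pr[J\le J_i]=v/R_i\qquad(i<n).
\end{equation}
Against it $t_i=v$ for all $i<n$, so \eqref{Eq:Balance} gives
$\E J=\JM-vW=\JA$. Thus $\by^*$ is feasible and holds every rate to at most
$R_n$. The lowest rate earns $R_n$ against every jammer, so we have an
equilibrium. If $\JA>\JT$, then $v<R_n$, and every other transmitter
strategy earns less than $R_n$ against $\by^*$.

2. Here $v>R_n$. Let the transmitter use $R_i$ with probability $w_i/W$ for
$i<n$. By \eqref{Eq:Balance}, the payoff against any feasible $\by$ is
$(\JM-\E J)/W\ge v$.
\end{proof}

For equally spaced levels $w_i=\JM/(nR_i)$, and therefore
\[
 \JT=\Big(1-\frac{R_n}{n}\sum_{i=0}^{n-1}\frac1{R_i}\Big)\JM .
\]
This is formula (22) of~\cite{FNS12}. So Theorem~\ref{The:Threshold}
contains Theorems~1 and~2 of that paper, for all $P_T,N,\JM>0$ and all
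$n\ge1$.

The saving over the earlier proofs comes from using \eqref{Eq:Balance} for
both players. In \cite[Appendix B]{FNS12}, the transmitter's guarantee is
found by expanding a matrix product. The total mass, the mean power and the
payoff of the jammer's strategy then take three further computations, and a
last one shows that the two bounds agree. In \cite[Section V-A]{FNS13}, the
transmitter's weights are found as undetermined coefficients, and the bounds
are reconciled by summation by parts. Both papers keep track of the supports
of the strategies and establish the existence of an equilibrium separately.
Here the jammer's strategy is specified by its throughputs, so its payoff is
known from the start and the identity supplies its mean power. The rest is a
comparison of $v$ with $R_n$.

\section{Game Analysis}\label{Sec:Analysis}

The main proof is complete. We now recover the further results
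of~\cite{FNS12} on the two sides of the threshold.

\subsection{Powerful Jammer}

A jamming strategy is \emph{semi-uniform} if all positive levels are equally
likely. For the Gaussian channel, such a strategy also enforces the lowest
rate, at some cost in power. The proof in \cite[Appendix A]{FNS12} goes
through three successive derivatives. We use instead the classical integral
formula for the logarithmic mean. The concavity that it yields is known;
see~\cite{QZL13} for a stronger property.

\begin{prop}\label{Prop:Semi}
Assume \eqref{Eq:AWGN} and let $q=R_n/R_0$. The strategy with mass $q$ at
zero and mass $(1-q)/n$ at each positive level holds every throughput to at
most $R_n$. Its mean power is
\[
 J_{TH,U}=\frac{n+1}{2n}\,(1-q)\,\JM\ \ge\ \JT .
\]
\end{prop}

\begin{proof}
Integrating an exponential function of $s$ shows that
\[
 \frac1{R(u)}=\frac2{P_T}\int_0^1(N+u)^{1-s}(N+u+P_T)^s\,ds .
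\]
A weighted geometric mean of positive affine functions is concave, so $1/R$
is concave. Comparing $R_n/R$ with its chord over $[0,\JM]$ gives
\[
 \frac{R_n}{R_i}\ \ge\ q+(1-q)\frac in=\Pr[J\le J_i],
\]
that is, $t_i\le R_n$. The positive levels have average $\frac{n+1}{2n}\JM$,
which gives the stated mean power. By \eqref{Eq:Balance} it is at least
$\JM-R_nW=\JT$.
\end{proof}

\subsection{Weak Jammer}

Below the threshold, we apply the identity to the levels $J_0,\dots,J_k$ for
a suitable $k$. For $0\le k\le n$ put
\[
 W_k=\sum_{i<k}w_i,\qquad B_k=J_k-R_kW_k .
\]
The next theorem recovers the solution of \cite[Section V-A]{FNS13}.

\begin{theorem}\label{The:Weak}
In the game of Sections~\ref{Sec:System} and~\ref{Sec:Game}, we have
$0=B_0<B_1<\dots<B_n=\JT$. If $B_{k-1}\le\JA\le B_k$ with $1\le k\le n$, the
value of the game is
\[
 v=\frac{J_k-\JA}{W_k}.
\]
It is optimal for the transmitter to use $x_i=w_i/W_k$ for $i<k$, and for
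the jammer to use $\Pr[J\le J_i]=\min\{1,v/R_i\}$ for all $i$.
\end{theorem}

\begin{proof}
The values of $B_0$ and $B_n$ follow from the definition. Since
$R_{k-1}w_{k-1}=J_k-J_{k-1}$, we have $B_{k-1}=J_k-R_{k-1}W_k<B_k$. The
hypothesis on $\JA$ therefore says that $R_k\le v\le R_{k-1}$.

Replacing $J$ by $\min\{J,J_k\}$ does not change $t_i$ for $i<k$. So
Lemma~\ref{Lem:Balance}, applied to the levels $J_0,\dots,J_k$, gives for
every $\by$
\begin{equation}\label{Eq:Clipped}
 \E\min\{J,J_k\}+\sum_{i<k}w_it_i=J_k .
\end{equation}
The first term is at most $\JA$ when $\by$ is feasible, so the stated
transmitter strategy earns at least $v$. The stated distribution function is
nonnegative and nondecreasing, and equals $1$ from $J_k$ on. Under it
$t_i=\min\{R_i,v\}\le v$, with equality for $i<k$. Since $J\le J_k$,
\eqref{Eq:Clipped} gives $\E J=J_k-vW_k=\JA$, so this strategy is feasible.
\end{proof}

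For equally spaced levels and $\JA=B_{m+1}$, the choice $k=m+1$ gives the
value $R_{m+1}$, with $x_i$ proportional to $1/R_i$ for $i\le m$. This is
\cite[Theorem 3]{FNS12}. Theorems~\ref{The:Threshold} and~\ref{The:Weak}
together exhibit an equilibrium for every budget, so they also prove the
existence statement \cite[Lemma 2]{FNS12}.

\section{Continuous Case}\label{Sec:Cont}

Now let the transmitter choose $u\in[0,\JM]$ and the jammer choose
$J\in[0,\JM]$, with payoff $R(u)\mathbf 1[J\le u]$. Mixed strategies are
Borel probability measures, and $\E J$ is constrained as before.
In~\cite[Section 6]{FNS12} the formula below is obtained, for the Gaussian
channel, as a limit of discrete thresholds. Our argument applies to the
continuous game itself.

\begin{theorem}\label{The:Cont}
Let $R$ be positive, continuous and strictly decreasing on $[0,\JM]$. Then
the conclusions of Theorem~\ref{The:Threshold} hold for the continuous game,
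with $R(\JM)$ in place of $R_n$ and
\[
 \JT=\JM-R(\JM)\,W,\qquad W=\int_0^{\JM}\frac{du}{R(u)} .
\]
\end{theorem}

\begin{proof}
Since $0<R(\JM)/R(u)<1$ for $u<\JM$, we have $0<\JT<\JM$. Let
$t(u)=R(u)\Pr[J\le u]$. Taking expectations in
$\JM-J=\int_0^{\JM}\mathbf 1[J\le u]\,du$ gives
\[
 \E J+\int_0^{\JM}\frac{t(u)}{R(u)}\,du=\JM .
\]
Put $v=(\JM-\JA)/W$. If $\JA\ge\JT$, then $0\le v\le R(\JM)$, so the
function equal to $v/R(u)$ on $[0,\JM)$ and to $1$ at $\JM$ is a
distribution function on $[0,\JM]$. It makes $t(u)=v$ for $u<\JM$, and by
the identity its mean is $\JA$. It therefore forms an equilibrium with the
choice $u=\JM$, which always earns $R(\JM)$. If $\JA>\JT$, then $v<R(\JM)$,
and every other transmitter strategy earns less against it. Finally, if
$\JA<\JT$, the transmitter draws $u$ with density $1/(WR(u))$ and earns
$(\JM-\E J)/W\ge v>R(\JM)$.
\end{proof}

\section{Conclusions}\label{Sec:Concl}

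The threshold theorem of Firouzbakht, Noubir and Salehi follows from one
linear relation. The jammer's mean power fixes a weighted average of the
throughputs of all rates but the lowest. The transmitter can always collect
this average, and when the average is at most $R_n$, the jammer can make
each of these throughputs equal to it. The threshold is the mean power at
which the average equals $R_n$.

\end{document}
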